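# Affine Symmetric Eigenvalue Problems for Trust Region Subproblems: A Cubically Convergent Algorithm and a Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Rendl and Wolkowicz solve the trust region subproblem (TRS) by computing smallest eigenpairs of a bordered copy of the Hessian $A$. We determine, up to an additive constant, how many such computations are needed when the eigenvalue problems may be chosen from a much larger class. A call of width $m$ returns an exact smallest eigenpair of a symmetric matrix $H+\sum_{i=1}^m\pm L_i^tAL_i$, where $H$ and the $L_i$ are arbitrary. For fixed $m$, and for deterministic algorithms that see $A$ only through such calls, the worst-case number of calls needed for accuracy $\varepsilon$ is
$$\log_{m+1}\ln(1/\varepsilon)+\log_{2m+1}\ln(1/\varepsilon)+O(1).$$
The upper bound uses bordered matrices of order $mn+1$. It is independent of the dimension and the spectrum, and it includes the hard case. For $m=1$ the algorithm converges cubically. The lower bound holds as soon as the dimension exceeds a power of $\ln(1/\varepsilon)$. These results count eigenvalue problems, not the matrix-vector products spent in solving them.

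**Key words:** trust region subproblems, parametric eigenvalue problems, oracle complexity, Hermite interpolation.

**AMS Subject Classification:** Primary: 90C20, 90C60; Secondary: 65F15.

## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix, let $0\ne a\in\Re^n$, and let $s>0$. With $q(x):=x^tAx-2a^tx$, the *trust region subproblem* is
$$(TRS)\qquad \mu^*:=\min\ q(x)\quad\text{subject to}\quad x^tx=s^2\quad(\le s^2).$$
Our results hold for both forms of the constraint. An *$\varepsilon$-solution* is a feasible $x$ with $q(x)\le\mu^*+\varepsilon s\|a\|$.

Write $\lambda_1$ for the smallest eigenvalue. For the equality constraint, Rendl and Wolkowicz [14] proved that
$$\mu^*=\max_t\ (s^2+1)\lambda_1(D(t))-t,\qquad D(t)=\begin{bmatrix}t&-a^t\\-a&A\end{bmatrix}.$$
In the easy case, each smallest eigenvector of $D(t)$ solves (TRS) for some radius [14, Theorem 3.7]. Their algorithm adjusts $t$ until this radius is $s$, and no bound on the number of adjustments is proved.

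We ask how many eigenvalue problems are needed, and whether other matrices do better than $D(t)$.

**Definition 1.1** *A call of width $m$ specifies an integer $N$, a symmetric $N\times N$ matrix $H$, matrices $L_i\in\Re^{n\times N}$ and signs $\sigma_i=\pm1$. The reply is the smallest eigenvalue, and a corresponding unit eigenvector, of*
$$M(A):=H+\sum_{i=1}^m\sigma_iL_i^tAL_i.\tag{1.1}$$
*A single product $Ax$ may be requested instead, and also counts as one call.*

Multiplication by $M(A)$ takes $m$ products with $A$. Width one already includes $D(t)$, arbitrary borders, perturbations of any rank, scalings and principal submatrices.

An algorithm knows $a,s,\varepsilon$, chooses its calls adaptively, and has no other access to $A$. Arithmetic is exact, and only calls are counted. The algorithm must succeed whichever smallest eigenvector is returned.

### 1.1 Background

The parametric eigenvalue approach is due to Rendl and Wolkowicz [14] and, independently, Sorensen [16]. It was developed in [4, 15], and local superlinear convergence is proved in [15, 16]. More general borders appear in [7]. Subspace methods for eigenvalue optimization converge superlinearly [9]. With one parameter and one eigenvector per step, their local order is $1+\sqrt2$, see [11].

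Hazan and Koren [6] give a global bound. For bounded data they use $O(\log(1/\varepsilon))$ approximate eigenvalue computations in each step of a binary search. Ye [18] needs only $O(\log\log(1/\varepsilon))$ iterations based on linear systems, by combining geometric bisection with Newton's method. Since a small border imitates a linear solve, this order of growth can be carried over to exact eigenvalue calls. Our first phase uses Ye's bisection idea in this way.

One *nonsymmetric* or indefinite eigenvalue problem of order $2n$ gives the optimal multiplier exactly [1, 5]. Bounds on the number of matrix-vector products, which is a different measure of cost, are in [3, 6, 8]. We know of no earlier lower bound for the class (1.1).

Our lower bound uses a resisting oracle [13], and perturbations that vanish at earlier evaluation points, as in [2]. We also borrow a construction of Knill, Laflamme and Viola [10] from quantum error correction, and a rotation argument of Li and Poon [12].

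### 1.2 Outline

Put
$$\Lambda:=\ln(1/\varepsilon),\qquad K_m(\varepsilon):=\log_{m+1}\Lambda+\log_{2m+1}\Lambda .$$
Our main result is the following.

**Theorem 1.2** *For each $m\ge1$ there is a constant $c$ such that, for $0<\varepsilon\le1/10$:*

1. *A deterministic algorithm finds an $\varepsilon$-solution of every instance of (TRS) with at most $K_m(\varepsilon)+c$ calls of width $m$. The first call is on $A$, and the others are on bordered matrices of order $mn+1$.*

2. *If $n\ge\Lambda^c$, then no deterministic algorithm with at most $K_m(\varepsilon)-c$ calls of width $m$ finds an $\varepsilon$-solution of every instance of dimension $n$. This remains true if $\|a\|=s=1$, $0\preceq A\preceq4I$, and a unit null vector of $A$ is supplied.*

For $m=1$ the count is about $2.35\ln\ln(1/\varepsilon)$, and the matrices have the order and shape of $D(t)$. The local order is three because the border changes from step to step. It is chosen so that the eigenvalue problem itself corrects the leading interpolation error. By part 2, no other choice in (1.1) saves more than a constant number of calls.

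Section 2 collects the duality facts, and Section 3 proves part 1. Section 4 shows that any call can be answered so that it reveals no more than $m$ shifted solves, with shifts that depend monotonically on the instance. Section 5 uses this to prove part 2. Throughout, constants in $O(\cdot)$ depend only on $m$.

## 2 Duality and Bordered Matrices

The first call gives $\lambda_1(A)$ and a unit eigenvector $v$. Replace $A,a,x$ by $(s/\|a\|)(A-\lambda_1(A)I)$, $a/\|a\|$ and $x/s$. We may then assume
$$A\succeq0,\qquad Av=0,\qquad\|a\|=s=1,$$
and the permitted error is $\varepsilon$.

Let $\nu$ be the spectral measure of $A$ with respect to $a$. For $z>0$ define $x(z):=(A+zI)^{-1}a$ and
$$f(z):=a^tx(z)=\int\frac{d\nu(\alpha)}{\alpha+z},\qquad g(z):=\|x(z)\|^2=-f'(z),\qquad F(z):=z+f(z).$$
The function $F$ is strictly convex. If $g$ takes the value 1, it does so at the minimizer of $F$, which we denote by $z^*$.

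**Lemma 2.1** *For $z>0$ we have $\mu^*\ge-F(z)$. If $g(z)\le1$, then some unit vector $x=x(z)+\xi v$ satisfies*
$$q(x)\le-F(z)+z(1-g(z)).$$
*In particular, $\mu^*=-F(z^*)$ when $z^*$ exists.*

**Proof.** For every $x$,
$$q(x)+z\|x\|^2=(x-x(z))^t(A+zI)(x-x(z))-f(z).$$
This gives the lower bound. Choose $\xi$ with $\|x\|=1$ and $\xi v^tx(z)\ge0$. Then $\xi^2\le1-g(z)$ and $q(x)=-F(z)+z\xi^2$. □

**Remark 2.2** Consider the inequality constraint. If $\lambda_1(A)\le0$, the minimum is attained on the sphere. If $\lambda_1(A)>0$, omit the shift and return $x(z)$, which satisfies the same bound. The rest of the algorithm uses only $A\succeq0$.

The next lemma is the eigenvector relation of [14, Theorem 3.7], with a general border and $m$ blocks.

**Lemma 2.3** *Let $b\ne0$, $\zeta>0$ and $\tau_1,\dots,\tau_m\ge0$. The matrix*
$$\begin{bmatrix}-\zeta&-b^t&\cdots&-b^t\\-b&A+\tau_1I&&\\ \vdots&&\ddots&\\-b&&&A+\tau_mI\end{bmatrix}\tag{2.1}$$
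*has exactly one negative eigenvalue $-z$. Here $z>\zeta$ is the unique positive root of*
$$z-\zeta=\sum_{i=1}^m b^t(A+(z+\tau_i)I)^{-1}b.\tag{2.2}$$
*The eigenvector with first entry 1 has blocks $(A+(z+\tau_i)I)^{-1}b$.*

**Proof.** The right side of (2.2) is positive and decreasing, so the root exists and is unique. Substitution verifies the eigenpair. By interlacing, all other eigenvalues are nonnegative. □

We call the numbers $z+\tau_i$ the *nodes* of the call.

## 3 The Algorithm

### 3.1 Initialization

Given $0<\zeta_1<\dots<\zeta_m$, use (2.1) with $\zeta=\zeta_1$, $\tau_i=\zeta_i-\zeta_1$ and border $\eta a$. By (2.2), the $i$th node exceeds $\zeta_i$ by at most $m\eta^2/\zeta_1$. Thus one call evaluates $x(\cdot)$ at $m$ distinct points as close as we wish to prescribed targets.

First obtain a node $z\in[\varepsilon/2,\varepsilon]$. If $g(z)\le1$, Lemma 2.1 gives an $\varepsilon$-solution and we stop. This covers every instance whose optimal multiplier is $\lambda_1(A)$. Otherwise $z^*$ exists and lies in $[\varepsilon/2,1]$, since $g(z)\le z^{-2}$.

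Given an interval $[z^l,z^u]$ containing $z^*$, aim at the $m$ points that divide it equally on the logarithmic scale. The signs of $g-1$ at the nodes select a new interval. For any fixed $\delta>0$, we can ensure that its logarithmic length is at most
$$\frac{\ln(z^u/z^l)}{m+1}+\delta .$$
After $\log_{m+1}\Lambda+O(1+|\ln\delta|)$ calls the logarithmic length is at most $3\delta$.

### 3.2 Generating an Improved Iterate

Divide $A$, $a$ and $z$ by $z^l$. This leaves the vectors $x(z)$ unchanged and puts $z^*$ in $[1,e^{3\delta}]$, where $\delta$ will be small. Discard the earlier nodes.

We now proceed in rounds. Round $j$ produces $m$ distinct nodes in
$$[z^*+e_j,\ z^*+4e_j],\tag{3.1}$$
where the $e_j$ are known numbers with $e_{j+1}\le e_j/8$.

After $k$ rounds, let $z_1,\dots,z_{mk}$ be the nodes. Let $h$ be the polynomial of degree less than $2mk$ that matches $f$ and $f'$ at these nodes. Set
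$$p:=1+h',\qquad \Omega(z):=\prod_l(z-z_l)^2,\qquad b:=\prod_l(A+z_lI)^{-1}a,\qquad E_k:=\prod_{j\le k}(8e_j)^{2m}.$$
By partial fractions, $b$ is a known combination of the vectors $x(z_l)$. Interpolating $1/(\alpha+z)$ and integrating gives
$$f=h+\Omega\phi,\qquad\phi(z):=b^t(A+zI)^{-1}b.\tag{3.2}$$
So the unknown factor in the interpolation error is exactly the function that appears in (2.2) when $b$ is the border.

**Lemma 3.1** *There are constants $c_0\ge8^{2m}$ and $\bar e>0$, depending only on $m$, with the following property. Suppose that $1\le z^*\le3/2$, $e_1\le\bar e$ and $E_k\le e_k^3$. Let $\underline z$ be the smallest node. Then $p$ has a unique zero $\hat z$ in $U:=[\underline z-5e_k,\ \underline z-e_k/2]$, and*
$$\eta^2:=-\frac{\Omega'(\hat z)}{m\,p'(\hat z)}>0.$$
*The call (2.1) with $\zeta=\hat z$, border $\eta b$ and any $\tau_i\in[0,e_k]$ returns $z$ with $|z-z^*|\le c_0E_k$.*

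**Proof.** Write $e=e_k$, $E=E_k$ and $\kappa=f''(z^*)=2\int(\alpha+z^*)^{-3}d\nu$. All nodes exceed $z^*\ge1$, so $\prod_l(\alpha+z_l)^2\ge(\alpha+z^*)^2$. Hence $\phi,\phi',\phi''$ and $f'''$ are all $O(\kappa)$ on $[1/2,2]$.

The interval $U$ contains $[z^*-e/2,z^*+e/2]$. Each node of round $j$ lies to the right of each point of $U$, at a distance between $e_j/2$ and $8e_j$. Since $\sum_j1/e_j=O(1/e)$, on $U$ we have
$$\Omega\le E,\qquad0<-\Omega'=O(E/e),\qquad\Omega''=O(E/e^2).$$
By (3.2), $p=F'-(\Omega\phi)'$. Using $E\le e^3$, we get $p'=\kappa(1+O(e))$ on $U$, and
$$p(z^*)=-\Omega'(z^*)\phi(z^*)+O(\kappa E)=O(\kappa E/e).$$
For small $\bar e$, the zero $\hat z$ therefore exists and is unique, $\eta^2>0$, and $\hat z-z^*=O(E/e)$.

It follows that $\Omega'(z^*)-\Omega'(\hat z)=O(E^2/e^3)=O(E)$. The mean value theorem now gives
$$z^*-\hat z=\frac{p(z^*)}{p'(\hat z)}(1+O(e))=m\eta^2\phi(z^*)+O(E).\tag{3.3}$$

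On the other hand, (2.2) reads $z-\hat z=\eta^2\sum_i\phi(z+\tau_i)$, and $\eta^2=O(E/(e\kappa))$. Since $\phi$ decreases, $0<z-\hat z=O(E/e)$. Hence $\phi(z+\tau_i)=\phi(z^*)+O(\kappa e)$, and
$$z-\hat z=m\eta^2\phi(z^*)+O(E).$$
Subtracting (3.3) completes the proof. □

### 3.3 Updating and Stopping

Fix a constant $e_1\le\min\{\bar e,1/8\}$ with $c_0(8e_1)^{2m}\le e_1/8$. Define $e_{k+1}:=c_0E_k$. For $k\ge2$ this gives
$$E_k=8^{2m}e_k^{2m+1}/c_0\le e_k^3,\qquad 8e_{k+1}=(8e_k)^{2m+1}.\tag{3.4}$$
Also $e_{k+1}\le e_k/8$ for all $k\ge1$.

**Algorithm**

1. Run Section 3.1 with $\delta=e_2/12$. After rescaling, $1\le z^*\le1+e_2/2$.
2. For $j=1,2$, use a call as in Section 3.1 to obtain $m$ nodes in $(1+2e_j,1+3e_j)$.
3. For $k=2,3,\dots$, as long as $16e_k>\varepsilon$, make the call of Lemma 3.1 with distinct $\tau_i\in[2e_{k+1},3e_{k+1}]$.
4. Apply Lemma 2.1 at a node of the last round.

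**Proof of Theorem 1.2, part 1.** Step 2 gives (3.1) for two rounds. Lemma 3.1 and (3.4) give it for all later rounds.

For a new node $z'$, the eigenvector supplies $(A+z'I)^{-1}b$. This is a combination of the old vectors $x(z_l)$ and of $x(z')$, and the latter has a known nonzero coefficient. So $x(z')$, $f(z')$ and $f'(z')$ are available.

At a node $z$ of the last round $k$,
$$1\ge g(z)\ge(z^*/z)^2\ge1-8e_k.$$
In the units of Section 2 we have $z\le2$. The gap in Lemma 2.1 is therefore at most $16e_k\le\varepsilon$. By (3.4), Step 3 makes at most $\log_{2m+1}\Lambda+O(1)$ calls. □

For $m=1$, each border after the first in Step 3 is a multiple of the last $n$ entries of the preceding eigenvector.

## 4 General Eigenvalue Problems

We now take the side of an adversary, who maintains a set of matrices consistent with all past replies. Fix orthogonal unit vectors $a,v\in\Re^n$.

### 4.1 The Hidden Part of the Matrix

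Nodes now range over the compact arc
$$\mathcal Z:=[0,\infty]\cup(-\infty,-4]$$
of the projective line. For $z\in\mathcal Z$ put $\tau=1/(1+z)$ and $\ell_z(\alpha):=1-\tau+\tau\alpha$. This polynomial is positive on $(0,2]$, and is a multiple of $\alpha+z$ when $z$ is finite. Put $\bar z:=z$ on $[0,\infty]$, and $\bar z:=\infty$ for negative $z$.

For a list of $k\ge1$ nodes, with repetitions allowed, let $\pi:=\prod_j\ell_{z_j}$ and
$$\mathcal R:=\{p/\pi:\deg p\le k\},\qquad\mathcal R_0:=\{p/\pi:\deg p<k\}.$$
Note that $1\in\mathcal R$ and $\alpha\mathcal R_0\subset\mathcal R$.

A *measure* will mean a finitely supported probability measure on $(0,2]$ with at least $k+2$ atoms. Two measures are *equivalent* if they give the same integral to $p/\pi^2$ whenever $\deg p\le2k+1$. They then define the same inner product on $\mathcal R$, and the same compression to $\mathcal R$ of multiplication by $\alpha$. Equivalence for a list implies equivalence for its sublists.

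A *position* consists of:

- a list of nodes and a measure;
- an isometric identification of $\mathcal R$ with a subspace of $\Re^n$, under which $1=a$;
- subspaces $Y,W$ such that $\mathcal R,Y,W,v$ are mutually orthogonal.

A matrix $A$ is *compatible* with the position if it arises as follows. Take an equivalent measure $\nu$. Extend the identification isometrically to $L^2(\nu)$, with $L^2(\nu)\ominus\mathcal R$ inside $W$. Take a subspace $Y'\subset W$ orthogonal to $L^2(\nu)$. Let $A$ be multiplication by $\alpha$ on $L^2(\nu)$, by 4 on $Y\oplus Y'$, and by 0 on the rest.

Then $0\preceq A\preceq4I$, $Av=0$, and $f(z)=f_\nu(z):=\int d\nu/(\alpha+z)$. All compatible matrices agree on $\mathcal R_0\oplus Y$ and have the same quadratic form on $\mathcal R$.

Let $r$ be a unit vector in $\mathcal R\ominus\mathcal R_0$, and let $P_W$ be the projection onto $W$. Then
$$A=A_0+ru^t+ur^t+Q,\qquad u=P_WAr,\qquad Q=P_WAP_W,\tag{4.1}$$
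where $A_0$, the compression of $A$ to $W^\perp$, depends only on the position. We call $(u,Q)$ the *hidden part*. It *lies in* $W'\subset W$ if $W'$ contains $u$ and the range of $Q$.

There are at least $k+2$ atoms, so $u\ne0$. The vector $u$ belongs to the $Q$-invariant space $L^2(\nu)\ominus\mathcal R$, on which $Q$ has spectrum in $(0,2]$. Taking inverses on that space, define
$$\psi_\nu(z):=u^t\ell_z(Q)^{-1}u .$$
This function is positive and continuous on $\mathcal Z$.

To *advance* a position, take a compatible $A$ with $\dim Y'=1$, with at least $k+m+2$ atoms, and with hidden part in some $W'$. Append $m$ nodes and keep the measure of $A$. Identify the enlarged space $\mathcal R^+$ as in $A$, and put
$$Y^+:=Y\oplus Y',\qquad W^+:=W'\cap(\mathcal R^+\oplus Y')^\perp .$$
Every matrix compatible with the new position is compatible with the old one, and its hidden part for the old position lies in $W'$.

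**Lemma 4.1**

1. *Let $\nu,\nu'$ be equivalent and let $c\ge0$. Suppose $z(f_\nu(z)-f_{\nu'}(z))\ge0$ for all finite $z\in\mathcal Z$ with $\bar z>c$. Then $\psi_\nu(z)\ge\psi_{\nu'}(z)$ whenever $\bar z\ge c$.*

2. *Let $A$, with measure $\nu$, be used to advance the position. Let $A'$, with measure $\nu'$, be compatible with the new position. Then $\psi_{\nu'}=\psi_\nu$ at each appended node, both functions being formed in the old position.*

**Proof.** A Schur complement gives, on $\mathcal R$,
$$(1+z)f_\nu(z)=a^t\big(\ell_z(A_0)-\tau^2\psi_\nu(z)rr^t\big)^{-1}a,$$
and the matrix being inverted is positive definite. By the Sherman–Morrison formula, the right side increases strictly with $\psi_\nu(z)$, unless $\tau=0$ or $\ell_z(A_0)^{-1}a\perp r$. In the latter case $1/\ell_z\in\mathcal R_0$, so $z$ is a node. There are thus finitely many exceptions, and continuity proves 1.

For 2, put $\xi=\ell_z(Q)^{-1}u$ and $w=r-\tau\xi$. Then $P_W\ell_z(A)w=0$. So $\ell_zw\in\mathcal R$, and $w\in\mathcal R_0^+$. Moreover,
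$$P_W(A-I)w=u-\ell_z(Q)\xi+\xi=\xi,$$
so $\xi\in\mathcal R^+$. Since $A'w=Aw$, the same calculation for $A'$ gives $\ell_z(Q')\xi=u'$. Hence
$$\psi_{\nu'}(z)=r^tA'\xi=r^tA\xi=\psi_\nu(z).\qquad\square$$

### 4.2 Flat Subspaces

Fix a position and a call (1.1). Write $M[u,Q]$ for $M(A)$ with $A$ as in (4.1). Put $M_0=M(A_0)$, $\lambda_0=\lambda_1(M_0)$ and $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_m)$. For $\lambda<\lambda_0$ let
$$G_{ij}:=L_i(M_0-\lambda I)^{-1}L_j^t .$$
A nonzero subspace $W'\subset W$ is *flat at $\lambda$* if, for some $m\times m$ matrix $\Gamma$,
$$w^tG_{ij}r=0,\qquad w^tG_{ij}w'=\Gamma_{ij}\,w^tw'\qquad(w,w'\in W',\ \text{all }i,j).$$
The matrix $\Gamma$ is then symmetric and positive semidefinite. Let $\gamma_1\ge\dots\ge\gamma_m$ be the eigenvalues of $X:=\Gamma^{1/2}\Sigma\Gamma^{1/2}$. The *nodes at $\lambda$* are $z_l:=1/\gamma_l$.

**Lemma 4.2** *Let $W'$ be flat at $\lambda$, and let the hidden part of a compatible matrix with measure $\nu$ lie in $W'$.*

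1. *The sign of $\lambda_1(M[u,Q])-\lambda$ does not change when the hidden part is moved by an isometry of $W'$.*

2. *If $M[u,Q]\succeq\lambda I$ and $Y'\ne0$, then all $z_l\in\mathcal Z$.*

3. *If all $z_l\in\mathcal Z$, there are vectors $b_l$, independent of the hidden part, such that for every real $\theta$,*
$$M[\theta u,Q]\succeq\lambda I\iff\theta^2\sum_l\psi_\nu(z_l)b_lb_l^t\preceq I.\tag{4.2}$$

**Proof.** Let $\mathcal Ly:=\big((r^tL_iy)_i,\ (P_{W'}L_iy)_i\big)$ and $\Theta_{ij}:=r^tG_{ij}r$. Then
$$M[u,Q]=M_0+\mathcal L^t\begin{bmatrix}0&\Sigma\otimes u^t\\\Sigma\otimes u&\Sigma\otimes Q\end{bmatrix}\mathcal L,\qquad
\mathcal L(M_0-\lambda I)^{-1}\mathcal L^t=\Theta\oplus(\Gamma\otimes I).$$
Apply the congruence by $(M_0-\lambda I)^{-1/2}$, and recall that reversing a product of two matrices preserves its nonzero eigenvalues. We find that $M[u,Q]-\lambda I$ has as many negative eigenvalues, and as many zero eigenvalues, as
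$$\begin{bmatrix}I&\Theta^{1/2}\Sigma\Gamma^{1/2}\otimes u^t\\ \Gamma^{1/2}\Sigma\Theta^{1/2}\otimes u&I+X\otimes Q\end{bmatrix}.$$
This proves 1.

If this matrix is positive semidefinite and 4 is an eigenvalue of $Q$, then $\gamma_m\ge-1/4$. This proves 2.

For 3, the lower right block is positive semidefinite. It is definite on $\Re^m\otimes(L^2(\nu)\ominus\mathcal R)$, and its remaining part is not coupled to the first block. Its Schur complement gives (4.2), with $b_l=(1+\gamma_l)^{-1/2}\Theta^{1/2}\Sigma\Gamma^{1/2}\xi_l$ for orthonormal eigenvectors $\xi_l$ of $X$. □

We need a subspace that is flat at the eigenvalue being returned, although this eigenvalue depends on the subspace. We use Tverberg's theorem [17]: *any $(d-1)(D+1)+1$ points in $\Re^D$ can be split into $d$ groups whose convex hulls share a point.*

**Lemma 4.3** *Fix $\bar\lambda<\lambda_0$ and a hidden part that lies in some $d$-dimensional subspace. Every subspace $W_1\subset W$ of dimension at least $(m^2+2)^3d$ contains a $d$-dimensional subspace $W'$ such that, with the hidden part moved into $W'$, the space $W'$ is flat at*
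$$\lambda=\min\{\bar\lambda,\ \lambda_1(M[u,Q])\}.$$

**Proof.** Put $d'=(m^2+2)d$. We first follow [10] to construct a flat subspace of dimension $d'$ at any given $\lambda<\lambda_0$.

Choose successively $(d'-1)(m^2+1)+1$ orthonormal vectors $w_l\in W_1$. Make each orthogonal to all $G_{ij}r$ and to all $G_{ij}w_{l'}$ with $l'<l$. The dimension of $W_1$ permits this. Apply Tverberg's theorem to the points $(w_l^tG_{ij}w_l)_{ij}\in\Re^{m^2}$. In each of the $d'$ groups, write the common point as a convex combination with coefficients $c_l$, and form $\sum_l\sqrt{c_l}\,w_l$. These $d'$ vectors span a flat subspace.

Let $S_+$ be the set of $\lambda\le\bar\lambda$ at which some flat $d'$-dimensional subspace of $W_1$, with the hidden part moved into it, gives $\lambda_1(M[u,Q])\ge\lambda$. Define $S_-$ with the reverse inequality. The two sets cover $(-\infty,\bar\lambda]$, and they are closed by compactness of the set of orthonormal frames. All sufficiently negative numbers lie in $S_+$.

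If $\bar\lambda\in S_+$, take any $d$-dimensional subspace of the corresponding flat subspace. Otherwise $S_+$ and $S_-$ share a point $\lambda$. Take an orthonormal $d$-frame $U_+$ in the flat subspace for $S_+$. In the one for $S_-$, take an orthonormal $d$-frame $U_-$ orthogonal to $U_+$ and to all $G_{ij}U_+$.

As in [12], the frame $U_+\cos\theta+U_-\sin\theta$ spans a flat subspace for every $\theta$. Move the hidden part with this frame. By Lemma 4.2 and continuity, $\lambda_1(M[u,Q])=\lambda$ for some $\theta$. □

### 4.3 Replying to a Call

**Theorem 4.4** *Consider a position with $k$ nodes, a call, and candidate measures $\nu_1,\dots,\nu_p$ equivalent to the current one. Suppose each has between $k+m+2$ and $d$ atoms, and $\dim W\ge(m^2+2)^{3p}d+m$. Then there are nodes $z^i_1,\dots,z^i_m\in\mathcal Z$, for $i=1,\dots,p$, with the following properties.*

1. *For each $i$, the position can be advanced with the measure $\nu_i$ and the nodes $z^i_l$, with $\dim W^+\ge d-m-1$, so that one reply is valid for every matrix compatible with the new position.*

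2. *Let $c\ge0$, and suppose $z(f_{\nu_i}(z)-f_{\nu_j}(z))\ge0$ for all finite $z\in\mathcal Z$ with $\bar z>c$. If $c>0$, suppose also that all $\bar z^i_l>c$. Then $\bar z^j_l\le\bar z^i_l$ for every $l$.*

**Proof.** For a product $Ax$, take $W'=W\cap x^\perp$ and all nodes infinite. Then $r\in\mathcal R_0^+$, so $u$ and hence $Ax$ are determined.

Now consider (1.1). Let $y_0$ be a unit eigenvector of $M_0$ for $\lambda_0$. Give each candidate a hidden part $(u_i,Q_i)$ with $\dim Y'=1$.

*The nodes.* Fix $\bar\lambda<\lambda_0$. Start from the subspace of $W$ orthogonal to $L_1y_0,\dots,L_my_0$, and apply Lemma 4.3 once for each candidate, in nested subspaces. Subspaces of flat subspaces are flat. By Lemma 4.2(1), we obtain one $d$-dimensional $W'$ that is flat at all the levels
$$\lambda^i=\min\{\bar\lambda,\lambda_1(M[u_i,Q_i])\},$$
with all hidden parts lying in $W'$. By Lemma 4.2(2), the nodes at each $\lambda^i$ belong to $\mathcal Z$.

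Let $\bar\lambda\uparrow\lambda_0$ along a sequence on which frames of $W'$, the hidden parts, the levels and the nodes all converge. The limiting nodes are the $z^i_l$.

*Property 2.* Far enough along the sequence, Lemma 4.1(1) gives $\psi_{\nu_j}\le\psi_{\nu_i}$ at the nodes of level $\lambda^i$. By (4.2), $M[u_j,Q_j]\succeq\lambda^iI$, so $\lambda^j\ge\lambda^i$.

The resolvent increases with $\lambda$, so the corresponding matrices satisfy $\Gamma_j\succeq\Gamma_i$. Hence $\Gamma_i^{1/2}=\Gamma_j^{1/2}K$ for a contraction $K$, and $X_i=K^tX_jK$. By the min-max principle, each positive eigenvalue of $X_i$ is at most the corresponding eigenvalue of $X_j$. This is the required inequality, and it passes to the limit.

*Property 1.* From now on $W'$ and $\lambda=\lambda^i$ denote the limits. Let $A$ be the limiting matrix of candidate $i$, and use it to advance the position. Let $A'$ be compatible with the new position, with measure $\nu'$ and with hidden part $(u',Q')$ in the old position.

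Fix $0<\theta<1$. By Lemma 4.1(2), continuity and positivity, we have $\theta^2\psi_{\nu'}\le\psi_{\nu_i}$ at the nodes of level $\lambda^i$ far enough along the sequence. Use the converging frames to move $(\theta u',Q')$ into the subspaces of the sequence, and apply (4.2). Passing to the limit, and then letting $\theta\to1$, gives
$$M(A')\succeq\lambda I.\tag{4.3}$$

If $\lambda=\lambda_0$, reply with $(\lambda_0,y_0)$. All $L_ly_0$ are orthogonal to $W'$, so $y_0^tM(A')y_0=\lambda_0$. By (4.3), the reply is valid.

If $\lambda<\lambda_0$, continuity shows that $\lambda=\lambda_1(M(A))$ and that $W'$ is flat at $\lambda$, with nodes $z^i_l$. Reply with $\lambda$ and a corresponding eigenvector $y$ of $M(A)$. Let $w_l$ be the projection of $L_ly$ onto $\Re r\oplus W'$. The eigenvalue equation is
$$y=-(M_0-\lambda I)^{-1}\sum_j\sigma_jL_j^t(A-A_0)w_j .$$
Applying $P_{W'}L_l$ and using flatness gives
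$$w_l+\sum_j\Gamma_{lj}\sigma_jAw_j\in\mathcal R\qquad(l=1,\dots,m).$$
So the $w_l$ have no component in the null space of $A$. Their components in $L^2(\nu_i)$ solve a linear system with matrix $I+\alpha\Gamma\Sigma$ and right side in $\mathcal R^m$. Its determinant is $\prod_l(1+\gamma_l\alpha)$, and its cofactors have degree at most $m-1$. By Cramer's rule,
$$w_l\in\mathcal R_0^+\oplus Y^+.$$
Thus $(A'-A)L_ly=(A'-A)w_l=0$, and $M(A')y=\lambda y$. By (4.3), the reply is valid. □

## 5 The Lower Bound

The adversary plays $J$ rounds that hide the scale of $z^*$, followed by $T$ rounds that hide its digits. In each round it proposes candidates, applies Theorem 4.4, and keeps one candidate.

### 5.1 Changing the Measure

An atom at $\alpha$ of mass $w\alpha^2$ is said to have *weight* $w$. It contributes $w\alpha^2/(\alpha+z)^2\le w$ to $g(z)$. Adding to $f$ a rational function $\Delta$ that has simple poles and vanishes at infinity changes the weight at $\alpha$ by $\alpha^{-2}\operatorname{Res}_{-\alpha}\Delta$.

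**Lemma 5.1** *Suppose there are $k$ nodes, and let $\omega(z)=\prod(z-z_j)$ over the finite ones. Let $\Delta=\omega^2h/\Pi$, where the polynomial $\Pi$ has simple roots, all in $[-2,0)$, and $h$ is a polynomial with $\deg h\le\deg\Pi-2k-3$. Then adding $\Delta$ to $f$ preserves the integrals that define equivalence.*

**Proof.** The polynomial $\pi(\alpha)$ is a constant multiple of $\omega(-\alpha)$. So the change in $\int p/\pi^2\,d\nu$ is a multiple of the sum of the residues of $p(-z)h(z)/\Pi(z)$. For $\deg p\le2k+1$ this function is $O(z^{-2})$ at infinity, and the sum is zero. □

**Lemma 5.2** *Let $I_0<I_1<\dots<I_m$ be disjoint intervals in $[0,\infty]$. Suppose that $\bar z^i_l$ is nonincreasing in $i=0,\dots,m$ for each $l=1,\dots,m$. Then for some $i$, no $\bar z^i_l$ lies in $I_i$.*

**Proof.** For each $l$, at most one $i$ has $\bar z^i_l\in I_i$. □

### 5.2 Hiding the Scale

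A heavy atom will determine the scale of $z^*$. Light atoms, called *anchors*, absorb the corrections needed when the heavy atom moves.

Let $R$ be a large constant, chosen below. In this subsection implied constants do not depend on $R$. Put
$$d_j:=j+m\sum_{i<j}d_i=\frac{(m+1)^j-1}{m},\qquad\chi_j:=\frac{2^{-j}}{32m^2}.$$
Start with the single node $0$ and the following atoms:

- anchors at $1/4,1/2,3/4$, each of weight $\chi_{J+1}$, assigned to round $J+1$;
- the heavy atom, of weight 9, at $p_J:=R^{-d_{J+1}}$;
- an atom at 2 carrying the remaining mass, so of weight at most $1/4$.

The rounds are numbered $j=J,\dots,1$. Round $j$ starts with the heavy atom at $p_j$. Its *sites* and *boundaries* are
$$s_i=p_jR^{(2i-m)d_j}\quad(0\le i\le m),\qquad b_i=p_jR^{(2i-m-1)d_j}\quad(1\le i\le m).$$
Its anchors are $b_i,2b_i,\dots,2mb_i$ for each $i$. One of the sites becomes $p_{j-1}$.

Let the *window* $\mathcal W_j$ consist of the positive numbers within a factor $10mR^{d_j-j}$ of $p_{j-1}$. The recurrence for $d_j$ shows that $\mathcal W_j$ contains the windows, sites and anchors of all later rounds. Each anchor of round $j$ is separated from $\mathcal W_j$ by a factor at least $R^j/O(1)$.

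We maintain a rational function $B$ such that $z^2B$ is a positive multiple of $\omega^2/\prod(z+\alpha)$, the product being over $2k+1$ anchors. In particular,
$$zB(z)\ge0\quad\text{for finite }z\in\mathcal Z.\tag{5.1}$$
Initially $B=B_{J+1}:=\prod(1+z/\alpha)^{-1}$ over the first three anchors.

A *move* adds to $f$ the function
$$z^2B(z)S(z),\qquad S(z)=\int\frac{d\rho(\beta)}{z+\beta},\tag{5.2}$$
where $\rho$ is a finitely supported signed measure of total mass zero in the current window. Since $S=O(z^{-2})$ at infinity, Lemma 5.1 applies. The weight at a point $\beta$ of the support changes by $B(-\beta)\rho(\{\beta\})$.

**Round $j$.** Let $w$ be the weight of the heavy atom, and put $w'=w/B(-p_j)$. Candidate $i$ is obtained by the move
$$\rho=-w'\delta_{p_j}+\chi_j\sum_{\alpha}\delta_\alpha+(w'-2m^2\chi_j)\delta_{s_i},$$
where $\alpha$ runs over the anchors of round $j$.

For $i<i'$, the difference $f_{\nu_i}-f_{\nu_{i'}}$ is a positive multiple of $z^2B(z)/((z+s_i)(z+s_{i'}))$. By (5.1), Theorem 4.4(2) applies with $c=0$. Use Lemma 5.2 with the intervals
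$$[0,b_1),\ (b_1,b_2),\ \dots,\ (b_m,\infty],$$
and keep the resulting candidate $i$.

Each new node $\zeta$ has $\bar\zeta\le b_i$ or $\bar\zeta\ge b_{i+1}$. Assign to it two unused anchors $\alpha,\alpha'$ of that boundary and, respectively, the factor
$$\frac{(z-\zeta)^2}{(z+\alpha)(z+\alpha')}\qquad\text{or}\qquad\frac{(1-z/\zeta)^2}{(1+z/\alpha)(1+z/\alpha')}.\tag{5.3}$$
Multiply $B$ by the product $B_j$ of these $m$ factors.

After round 1, freeze $B$ and put $\beta:=p_0$. Make one more move, which answers no call:
$$\rho=\sum_{i=1}^{2mT+4}2^{-i}(\delta_{\beta_i}-\delta_\beta),\qquad\beta_i:=\beta(1+1/i).$$

**Lemma 5.3** *For a sufficiently large $R$, depending only on $m$, all the above candidates have positive weights. At the end, $B=1+O(1/R)$ for complex $z$ with $\beta/10\le|z|\le10\beta$.*

*Suppose further moves are supported on the $\beta_i$, have combined total variation at most 1, and change the weight at $\beta_i$ by at most $2^{-i-1}$ in total. Then the weights stay positive and $\beta<z^*<8\beta$.*

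**Proof.** Three estimates follow from (5.3) and the separation of the anchors from the windows.

- $B_j(z)=1+O(R^{-j})$ when $|z|\in\mathcal W_j$.
- $B_j(-\alpha)=O(1)$ when $\alpha$ is an anchor of an earlier round.
- The residue of $B_j$ at any of its poles $-\alpha$ is $O(\alpha)$.

The first gives the claim about $B$. Together they bound the residue of $B$ at an anchor $\alpha$ of round $i$ by $C^i\alpha$, where $C$ depends only on $m$. Indeed, the earlier rounds contribute a bounded product, and there are fewer than $i$ later rounds.

For any later move, $\alpha|S(-\alpha)|=O(R^{-i})\|\rho\|$, where $\|\rho\|$ is the total variation. If $\alpha$ lies below the window, this follows directly from (5.2). If it lies above, use the zero total mass to write
$$S(z)=-\int\frac{\beta'\,d\rho(\beta')}{z(z+\beta')}.$$
So a move changes the weight of this anchor by $O((C/R)^i)\|\rho\|$.

In round $j$ the heavy weight becomes $(w/B(-p_j)-2m^2\chi_j)B(-s_i)$. Both values of $B$ are $1+O(R^{-j-1})$, and $\sum_j2m^2\chi_j\le1/16$. For large $R$ the heavy weight therefore stays in $[8,10]$, and it lies in $[6,10]$ after the last move. In particular, every move has $\|\rho\|=O(1)$.

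An anchor of round $i$ starts with weight $\chi_i(1+O(1/R))$ and changes by $O(i(C/R)^i)$ in total. For large $R$ its weight stays in $[\chi_i/2,2\chi_i]$. The anchors then have total weight less than $1/4$. The weight at $\beta_i$ stays in $(0,2^{1-i})$. Consequently,
$$g(\beta)\ge\frac64>1,\qquad g(8\beta)\le\frac{10}{81}+\frac2{25}+\frac14+\frac14<1.\qquad\square$$

Fix such an $R$. Then $\ln(1/\beta)=O((m+1)^J)$.

### 5.3 Hiding the Digits

Measure $z,\alpha,f$ and $F$ in units of $\beta$, so that $z^*\in(1,8)$. After $k$ rounds of this second stage, put
$$\Omega(z):=\prod_\zeta\frac{(z-\zeta)^2}{1+\zeta^2},$$
over its $mk$ nodes, with factor 1 for $\zeta=\infty$.

**Lemma 5.4** *There are numbers $0<e_k\le1$, with $\ln(1/e_k)=O((2m+1)^k)$, for which the adversary can ensure the following after each $k\le T$ rounds. Every node of the second stage is at distance at least $e_k$ from the current $z^*$, and $\Omega(z^*)\ge e_k^{2m}$.*

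**Proof.** Take $e_0=1$, and assume the claim for $k$. Put
$$\delta=\frac{e_k}{C(k+1)},\qquad c=z^*-\delta,$$
with $C$ a large constant. For $j=0,1,2$ define
$$\Delta_j:=z^2B(z)S_j(z),\qquad S_j(z):=\frac{\Omega(z)(z-c)^j}{\prod_{i\le2mk+2+j}(z+\beta_i)}.$$
Lemma 5.1 applies to each $\Delta_j$ with the full list of nodes. Since $S_j=O(z^{-2})$ at infinity, each $\Delta_j$ also has the form (5.2).

*Permitted amplitudes.* We have $\Omega(-\beta_i)\le5^{mk}$, and the poles of $S_j$ are at least $(2mk+4)^{-2}$ apart. So the residues of $S_j$ are at most $\exp(O((k+1)^2))$ in absolute value.

Hence there is $\theta_k\ge\exp(-O((k+1)^2))$ such that every combination of the $\Delta_j$ with coefficients in $[-\theta_k,\theta_k]$ has
$$\|\rho\|\le2^{-(2mk+4)}\,2^{-k-3}.$$
One such combination for each $k=0,\dots,T$ stays within the limits of Lemma 5.3.

*The candidates.* On $[z^*,z^*+\delta]$, the functions $\Omega$ and $\Delta_j/(z-c)^j$ are positive, with logarithmic derivatives $O((k+1)/e_k)$. For the factor $B$ this follows from Cauchy's estimate. Choose $C$ so that these derivatives are at most $1/(4\delta)$ in absolute value. On this interval we then have
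$$\Omega\ge\tfrac12e_k^{2m},\qquad\Delta_j'\ge\exp(-O(k+1))\,e_k^{2m+j-1}\quad(j=1,2).\tag{5.4}$$

Put $w_1=\kappa_ke_k^{2m}$ and $w_2=\kappa_ke_k^{2m+1}$, with $\kappa_k$ to be chosen. For $0\le i,i'\le m$, define candidates as follows.

- Candidate $(i,0)$ subtracts from $f$ the multiple of $\Delta_1$ that makes $F'$ vanish at $z^*+2iw_1$.
- Candidate $(i,i')$ further subtracts the multiple of $\Delta_2$ that makes $F'$ vanish at $z^*+2iw_1+2i'w_2$.

To the right of a minimizer, $F''\le2g/z\le2$. So the value of $F'$ to be cancelled by $\Delta_j$ lies in $[0,4mw_j]$. By (5.4), we can choose $\kappa_k\ge\exp(-O((k+1)^2))$ so that $4m\kappa_ke_k\le\delta$ and all these multiples lie in $[0,\theta_k]$.

The candidates are then equivalent measures, with minimizers in $[z^*,z^*+\delta]$. Their functions $F$ are strictly convex and $\Delta_j'>0$ on this interval. Hence the multiple of $\Delta_1$ increases with $i$, and that of $\Delta_2$ increases with $i'$.

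By (5.1), $z\Delta_2(z)\ge0$ for all finite $z\in\mathcal Z$, and $z\Delta_1(z)\ge0$ for those with $\bar z>c$. Apply Theorem 4.4 to all $(m+1)^2$ candidates.

**Case 1.** *No candidate $(i,0)$ has a node in $[0,c]$.* Theorem 4.4(2) applies along these candidates. By Lemma 5.2, one of them has all its new nodes at distance at least $w_1$ from its minimizer. Keep it.

**Case 2.** *Some candidate $(i,0)$ has a node in $[0,c]$.* Theorem 4.4(2) applies along $(i,0),\dots,(i,m)$ with threshold zero. So each of them has a node in $[0,c]$, at distance at least $\delta$ from its minimizer. By Lemma 5.2, one of them has all its new nodes at distance at least $w_2$. Keep it.

A node at distance at least $w\le1$ from a point of $(1,8)$ contributes at least $w^2/O(1)$ to $\Omega$ there. Up to a constant factor, the new value of $\Omega(z^*)$ is therefore at least
$$e_k^{2m}w_1^{2m}=\kappa_k^{2m}e_k^{2m(2m+1)}$$
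in Case 1, and at least
$$e_k^{2m}\delta^2w_2^{2m-2}\ge\kappa_k^{2m}e_k^{4m^2}$$
in Case 2. The old nodes remain at distance at least $e_k/2$.

Thus the claim holds with $e_{k+1}=\kappa_ke_k^{2m+1}/C'$ for a constant $C'$. Finally,
$$\ln(1/e_{k+1})\le(2m+1)\ln(1/e_k)+O((k+1)^2),$$
which gives the stated growth. □

**Proof of Theorem 1.2, part 2.** Consider an algorithm with at most $J+T$ calls. We may assume that it makes exactly $J+T$.

The anchors and the points $\beta_i$ provide the number of atoms required in Theorem 4.4. Each measure has $O(J+T+1)$ atoms, and each round has at most $(m+1)^2$ candidates. So each round reduces $\dim W$ by at most a constant factor. A dimension $\exp(O(J+T+1))$ suffices to play all rounds and to leave $\dim W$ larger than the number of atoms.

Let $\nu$ be the final measure. Let $\nu'$ be the equivalent measure obtained by subtracting $\theta_T\Delta_0$ from $f$, with $\Delta_0$ formed for $k=T$. By Lemmas 2.1 and 5.4, the two optimal values differ, in the original units, by at least
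$$\beta\theta_T\Delta_0(z^*)\ge\exp\big(-C''((m+1)^J+(2m+1)^T)\big),\tag{5.5}$$
where $C''$ depends only on $m$.

Let $x$ be the output, which we may assume is feasible. Choose compatible matrices for $\nu$ and $\nu'$ with hidden parts in $W\cap x^\perp$. Both are consistent with every reply. By (4.1), both give the same value
$$q(x)=x^tA_0x-2a^tx .$$
This value is at least the larger of the two optimal values. On the other instance, the error is therefore at least the right side of (5.5).

Take
$$J=\left\lfloor\log_{m+1}\frac{\Lambda}{3C''}\right\rfloor,\qquad T=\left\lfloor\log_{2m+1}\frac{\Lambda}{3C''}\right\rfloor .$$
If these are negative, the assertion is empty for large $c$. Otherwise the error is at least $\varepsilon^{2/3}>\varepsilon$, while $J+T=K_m(\varepsilon)-O(1)$. The required dimension is $\Lambda^{O(1)}$. □

## 6 Conclusion

### 6.1 Summary

The eigenvalue approach of [14] becomes optimal, up to an additive constant, once the border is allowed to change. The optimality is among deterministic algorithms using calls (1.1) of a given width. The term $\log_{m+1}\Lambda$ is the cost of finding the scale of $z^*$, and $\log_{2m+1}\Lambda$ is the cost of finding its digits.

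In particular, no fixed number of such symmetric eigenvalue problems solves (TRS) to arbitrary accuracy in all dimensions. This separates them from the single eigenvalue problems of [1, 5].

### 6.2 Limitations

The algorithm is analyzed with exact eigenpairs and exact arithmetic. We make no claim about its numerical stability, and we do not improve the matrix-vector bounds of [3, 6, 8]. The lower bound does not cover randomized algorithms, interior eigenvalues, or matrices that depend nonlinearly on $A$.
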